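# Farthest-First Sharing of Fluctuating Energy Resources: The Price of Privacy in Geometric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prosumers in an energy-sharing network must divide their generation among nearby nodes without seeing anyone else's current generation or demand. Existing guarantees for this model become trivial when the best allocation changes substantially in every round. We determine what remains achievable under arbitrary fluctuations. Suppose that nodes lie in the plane, links obey a distance threshold, neighborhoods contain at most $\Delta$ nodes, and demands differ by a factor of at most $\kappa\le\Delta$. The best worst-case ratio between the total satisfaction of a fully informed dispatcher and that of a private policy is
$$\Theta\!\left(\frac{\kappa\log\Delta}{\log(1+\kappa\log\Delta)}\right).$$
For equal demands this is $\Theta(\log\Delta/\log\log\Delta)$, whereas the known bounds for oblivious allocation are polynomial. The optimal order is attained without learning or feedback. In each of six directions, a node gives its $k$-th *farthest* neighbor a share that decays like $1/k$. Equal splitting, and every fixed rule that favors closer neighbors, can lose a polynomial factor. We also show that no-regret learners attain the optimal order, give a polylogarithmic bound for unequal ranges, and determine the order of the ratio on a line and on arbitrary graphs.

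## I. Introduction

The output of a small renewable generator can change sharply within minutes. Sharing energy with nearby sites softens these changes, but a good allocation depends on generation and demand data that the participants may not wish to disclose.

Cheng, Tsetis, and Maghsudi [1] study this problem in a network of prosumers. Two nodes are linked when the transmission loss between them is small, and their experiments use a distance threshold for this purpose. Each node learns a plan from the past satisfaction of its neighbors. An *adjustment step* scales the plan down whenever it exceeds the node's generation. Since one decision is not expected to suit all rounds, performance is measured against a moving comparator of path length $P_T$. The resulting bounds are at least linear in the horizon $T$ when $P_T$ is.

However, the adjustment step changes what a single decision can do. A constant plan, once adjusted, follows the node's generation without delay. We therefore ask: *is there one constant plan that competes with the optimal dispatch for every generation and demand profile, and can any private policy do better?* We answer both parts up to a constant factor.

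### A. Related Work

Two lines of research bear on the question: non-stationary bandit optimization and oblivious allocation.

The algorithms of [1] build on bandit gradient descent [2] and its non-stationary version [3]. Reference [4] improves the path-length dependence to order $T^{2/3}P_T^{1/3}$. These results concern a single learner and require $P_T=o(T)$. Our guarantee is multiplicative, concerns the whole network, and places no condition on $P_T$.

The closest work is that of Awerbuch, Hajiaghayi, Kleinberg, and Leighton [5]. Their clients send load to adjacent servers without knowing which other clients are active. On arbitrary bipartite graphs, they obtain a ratio of the order of the square root of the optimal throughput. They also prove a lower bound that is polynomial in the size of the graph. Fujii [6] studies the same loss of information for submodular welfare with $n$ players. The ratio is $e/(e-1)$ for a known product prior and $\Theta(\sqrt n)$ for correlated priors. Neither work uses geometry. To our knowledge, no subpolynomial ratio was known for distance-threshold networks in the plane.

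Reference [7] proves lower bounds of order $\log n/\log\log n$ for a different problem, multi-hop oblivious routing. Reference [8] computes near-optimal proportional allocations, with proportions that depend on the instance. Reference [9] studies spatial matching under central control.

We borrow several tools. The six sectors come from Yao's construction [10]. Inverse-rank weights appear in geographic routing [11], where ranks start from the nearest node. Our lower bounds use the principle, found in [5], of hiding which neighbor is uncontested. Theorem 3 uses the smoothness argument of [12], [13], much as [6] does. Theorem 4 uses shallow cuttings [14] and the pruning scheme of [15], [16], as presented in [17].

### B. Contributions

- We give an explicit constant plan that is competitive in every round (Theorem 1). The main step is a covering inequality for disks.
- We prove a matching lower bound for all private policies, including nonlinear ones with shared randomness and full knowledge of the past (Theorem 2).
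- We show that sublinear *static* regret in the local loss of [1] gives the optimal order against the *dynamic* network optimum (Theorem 3).
- We obtain a polylogarithmic ratio for directed networks with arbitrary ranges (Theorem 4).
- We show that favoring close neighbors fails, and we settle the line and the arbitrary graph (Propositions 1 and 2).

**Table I.** Ratios to the fully informed optimum. The new results are shown for equal demands and $N$ nodes.

| Reference | Setting | Ratio |
|---|---|---|
| [5] | Any bipartite graph | $O(\sqrt{\mathrm{OPT}})$ and $N^{\Omega(1)}$ |
| [6] | Submodular welfare, correlated types | $\Theta(\sqrt N)$ |
| Theorems 1 and 2 | Plane, common range | $\Theta(\log\Delta/\log\log\Delta)$ |
| Theorem 4 | Plane, arbitrary ranges | $O(\log^2N)$ |
| Proposition 2 | Line | $\Theta(1)$ |
| Proposition 2 | Any graph | $\Theta(\sqrt\Delta)$ |

Section II defines the problem. Section III presents the policy and the main theorems. Section IV examines the role of geometry, and Section V concludes. The proofs are collected in the Appendix.

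## II. Problem Formulation

Let $\mathcal N=\{1,\dots,N\}$ be the set of prosumers. The set $\tilde{\mathcal N}_i$ consists of node $i$ and its neighbors. In round $t$, node $i$ generates $d_{i,t}\ge0$ and demands $l_{i,t}$. We call the collection of these values the *profile* of the round.

Node $i$ sends $x_{i,t}(j)\ge0$ to each $j\in\tilde{\mathcal N}_i$ and nothing to other nodes. The allocation is feasible if $\sum_jx_{i,t}(j)\le d_{i,t}$ for all $i$. As in [1], satisfaction and local loss are
$$\bar f_{j,t}=\min\Big\{1,\frac{\sum_i x_{i,t}(j)}{l_{j,t}}\Big\},\qquad f_{i,t}=1-\frac1{|\tilde{\mathcal N}_i|}\sum_{j\in\tilde{\mathcal N}_i}\bar f_{j,t}.$$
The total satisfaction is $W_t(\boldsymbol x_t)=\sum_j\bar f_{j,t}$. Its maximum over feasible allocations is $W_t^*$.

Unless stated otherwise, we make two assumptions.

**Assumption 1.** The nodes have distinct positions $p_i\in\mathbb R^2$, and $\tilde{\mathcal N}_i=\{j:\|p_j-p_i\|\le1\}$.

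**Assumption 2.** For an integer $\Delta\ge2$ and a real $\kappa\in[1,\Delta]$, we have $|\tilde{\mathcal N}_i|\le\Delta$ and $1\le l_{i,t}\le\kappa$ for all $i,t$.

The condition $\kappa\le\Delta$ can always be met by enlarging $\Delta$. We write
$$H=1+\ln\Delta,\qquad \Phi=\frac{\kappa H}{\ln(1+\kappa H)}.$$

**Definition 1.** A policy is *private* if it is always feasible and $\boldsymbol x_{i,t}$ depends only on:

- the node's own current values $(d_{i,t},l_{i,t})$;
- the network, the horizon, and a random seed shared by all nodes;
- the profiles and allocations of earlier rounds.

It is *$\rho$-competitive* if, uniformly over profile sequences fixed in advance,
$$\sum_{t=1}^TW_t^*\le\rho\,\mathbb E\sum_{t=1}^TW_t(\boldsymbol x_t)+o(T).$$
The *price of privacy* of a network is the infimum of the ratios $\rho$ attained by private policies.

Both algorithms of [1], run with the adjustment step, are private in this sense. A much smaller class will suffice for our upper bounds. A *fixed-share policy* chooses a probability vector $a_i$ on each $\tilde{\mathcal N}_i$ and plays
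$$\boldsymbol x_{i,t}=d_{i,t}\,a_i. \tag{1}$$
If $\bar d$ bounds the generation, then (1) is the result of applying the adjustment step to the constant plan $\bar d\,a_i$.

**Remark 1.** Privacy here means that current data are not exchanged before allocation. It does not limit what a recipient can infer afterward. Also, the ratio compares satisfaction. It does not bound the ratio of the remaining shortages.

## III. Proposed Solution

We first give the fixed-share policy and show that its order is optimal. We then treat unknown positions and unequal ranges.

### A. Farthest-First Sharing

Producers that are close together have most of their neighbors in common. What distinguishes one of them is the part of its neighborhood near the edge of its range. A node should therefore favor that part. It cannot know how many of these neighbors to serve, so Algorithm 1 spreads its energy over all scales of rank.

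> **Algorithm 1: Farthest-First Sharing (FFS) for node $i$**
>
> 1. Divide the plane into six half-open sectors of angle $\pi/3$ with apex $p_i$. Assign $i$ itself to the first sector.
> 2. In each sector, rank the members of $\tilde{\mathcal N}_i$ from farthest to nearest, breaking ties arbitrarily. Let $k_i(j)$ be the rank of $j$.
> 3. With $H_i=1+\ln|\tilde{\mathcal N}_i|$, set
> $$a_i(j)=\frac1{12}\ \text{ if }k_i(j)=1,\qquad a_i(j)=\frac1{12H_i\,(k_i(j)-1)}\ \text{ otherwise.}$$
> 4. Add the unassigned share to $a_i(i)$.
> 5. In every round, play $\boldsymbol x_{i,t}=d_{i,t}a_i$.

Step 3 assigns at most $1/6$ to each sector, so the policy is feasible. It requires one sort of the neighbors and no knowledge of $\kappa$, $\Delta$, or $T$.

#### Performance Guarantees

**Theorem 1.** *Under Assumptions 1 and 2, FFS satisfies*
$$W_t^*\le24\,\Phi\,W_t(\boldsymbol x_t)$$
*in every round and for every profile.*

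*Proof.* See Appendix B.

**Theorem 2.** *There is an absolute constant $\gamma>0$ with the following property. For all $\Delta\ge2$ and $\kappa\in[1,\Delta]$, some network with at most $\Delta$ nodes satisfies Assumption 1 and has price of privacy at least $\gamma\Phi$.*

*Proof.* See Appendix C.

**Corollary 1.** *The largest price of privacy under Assumptions 1 and 2 is $\Theta(\Phi)$. The worst ratio between the dynamic optimum and the best adjusted constant plan in hindsight is also $\Theta(\Phi)$.*

*Proof.* See Appendix C.

**Remark 2.** The sequences that witness Theorem 2 can be taken deterministic. They are thus a degenerate case of the model in [1], where generation is independent across nodes and has time-varying means.

**Remark 3.** Suppose that each link delivers a fraction in $[c_0,1]$ of the energy sent, as in the lossy variant of [1]. Theorem 1 then holds with $\kappa$ replaced by $\kappa/c_0$, provided $\kappa/c_0\le\Delta$. The only change in the proof is a factor $c_0$ in the last term of (3).

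### B. Learning Without Positions

FFS needs the positions of a node's neighbors. Learning can replace this knowledge. Define the static regret of node $i$ against fixed shares by
$$R_T^i=\max_{a}\ \mathbb E\sum_{t=1}^T\big[f_{i,t}(\boldsymbol x_t)-f_{i,t}(d_{i,t}a,\boldsymbol x_{-i,t})\big].$$
Here $a$ ranges over probability vectors on $\tilde{\mathcal N}_i$, and $\boldsymbol x_{-i,t}$ denotes the allocations of the other nodes.

**Theorem 3.** *Under Assumptions 1 and 2, every feasible policy satisfies, on every fixed profile sequence,*
$$\sum_{t=1}^TW_t^*\le48\,\Phi\ \mathbb E\sum_{t=1}^TW_t(\boldsymbol x_t)+24\,\Phi\sum_i|\tilde{\mathcal N}_i|\,R_T^i.$$

*Proof.* See Appendix D.

The loss is bounded and convex in the share vector. Nodes can therefore obtain $R_T^i=o(T)$ by running bandit gradient descent [2] on their shares with independent randomness. They then attain the optimal order using only their own generation and the scalar feedback $f_{i,t}$.

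### C. Unequal Ranges

We now let each node have its own range, which makes the network directed.

**Theorem 4.** *Let $N\ge2$, let demands lie in $[1,\kappa]$, and let $\tilde{\mathcal N}_i=\{j:\|p_j-p_i\|\le r_i\}$ for arbitrary $r_i>0$. Some fixed-share policy satisfies*
$$W_t^*\le O(\kappa\log N+\log^2N)\,W_t(\boldsymbol x_t)$$
*for every profile. The implied constant is absolute.*

*Proof.* See Appendix E.

## IV. Analytical Examples

### A. Example I: Favoring Close Neighbors

Call a fixed-share policy *near-first* if $a_i(j)\ge a_i(j')$ whenever $j$ is strictly closer to $i$ than $j'$ is. Equal splitting and keeping everything are both near-first.

**Proposition 1.** *For every $n\ge2$, there is a network satisfying Assumption 1 with $N=n^3+n^2$, and a profile with unit demands, on which every near-first policy has $W^*/W\ge n/2$.*

*Proof.* See Appendix F.

These policies lose a factor $\Omega(N^{1/3})$. On the same network, FFS loses $O(\log N/\log\log N)$.

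### B. Example II: Other Topologies

**Proposition 2.** *Let Assumption 2 hold.*

1. *Over distance-threshold networks on a line, the largest price of privacy is $\Theta(\kappa)$. Equal splitting attains the ratio $\max\{3,2\kappa\}$.*
2. *Over arbitrary undirected graphs, it is $\Theta(\kappa+\sqrt\Delta)$. Keeping half and splitting the rest equally attains the ratio $2\kappa+9\sqrt\Delta$.*

*Proof.* See Appendix G.

Thus the dependence on density first appears in two dimensions. It becomes polynomial when the geometry is removed.

## V. Conclusion

A constant plan combined with the adjustment step of [1] is, up to a constant factor, worst-case optimal among all private policies on distance-threshold networks in the plane. For equal demands, its ratio to the optimal dispatch is of order $\log\Delta/\log\log\Delta$, however quickly generation changes. We have not optimized the constants, so the bound is informative mainly for dense networks.

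Two questions remain open. For unequal ranges and equal demands, our bounds leave a gap between $\log N/\log\log N$ and $\log^2N$. Also, the lower bound uses generators that are large relative to one node's demand, and we do not know the exact order when this ratio is capped.

## Appendix

We omit the index $t$ when only one round is involved. For a set $B$, we write $a_i(B)=\sum_{j\in B}a_i(j)$.

### A. Auxiliary Results

Fix shares $a_i$ and a number $\theta>0$. For $C\subseteq\mathcal N$, define
$$S=\{i:a_i(\mathcal N\setminus C)<\theta\},\qquad U=\bigcup_{i\in S}\tilde{\mathcal N}_i. \tag{2}$$
The nodes of $S$ send almost everything into $C$, and $U$ is the set they could reach.

**Lemma 1.** *Consider any network, directed or not. If $|U\setminus C|\le\Lambda|C|$ for every $C$, then policy (1) satisfies $W^*\le\max\{1+\Lambda,\kappa/\theta\}\,W$ for every profile.*

*Proof.* Let $C$ be the set of nodes that (1) fully satisfies. Since demands are at most $\kappa$,
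$$W\ge|C|+\frac1\kappa\sum_id_i\,a_i(\mathcal N\setminus C)\ge|C|+\frac\theta\kappa\sum_{i\notin S}d_i. \tag{3}$$
In any feasible allocation, nodes outside $U$ receive energy only from nodes outside $S$. Since demands are at least one,
$$W^*\le|U|+\sum_{i\notin S}d_i\le(1+\Lambda)|C|+\sum_{i\notin S}d_i.$$
Comparing the two bounds proves the claim. ∎

Write $c\prec_iv$ if $c,v\in\tilde{\mathcal N}_i$ lie in the same sector of $i$ and $k_i(c)<k_i(v)$.

**Lemma 2.** *Let Assumption 1 hold. For every $S\subseteq\mathcal N$ and every node $c$, there is a set $\Gamma(c)\subseteq S$ of at most six nodes such that*
$$i\in S\ \text{ and }\ c\prec_iv\quad\Longrightarrow\quad v\in\tilde{\mathcal N}_g\ \text{ for some }g\in\Gamma(c).$$

*Proof.* Put the origin at $p_c$ and divide the directions into three half-open arcs of length $2\pi/3$. Consider the nodes of $S\cap\tilde{\mathcal N}_c$ other than $c$. From each occupied arc, put into $\Gamma(c)$ one such node of smallest angle and one of largest angle.

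Let $i\in S$ and $c\prec_iv$. Node $i$ is last in its own sector, so $i\ne c$, and $i$ occupies one of the arcs. Put $b=\|p_v\|>0$. A sector of radius one and angle $\pi/3$ has diameter one, so $b\le1$.

Let $\alpha_j\in[0,\pi]$ be the angle between $p_j$ and $p_v$. The ranking gives $\|p_v-p_i\|\le\|p_i\|\le1$. Expanding the square yields $0<b\le2\|p_i\|\cos\alpha_i$, and hence $b\le2\cos\alpha_i$.

The selected nodes in the arc of $i$ span a closed cone that contains $p_i$ and has angle at most $2\pi/3$. There are two cases.

- If $p_v$ lies in this cone, a selected node $g$ has $\alpha_g\le\pi/3$. Then $2\cos\alpha_g\ge1\ge b$.
- Otherwise, the shortest rotation from $p_v$ to $p_i$ meets the direction of a selected node $g$. Then $\alpha_g\le\alpha_i$, so again $2\cos\alpha_g\ge b$.

With $r=\|p_g\|\le1$, we conclude that
$$\|p_v-p_g\|^2=b^2+r^2-2br\cos\alpha_g\le b^2(1-r)+r^2\le1-r+r^2\le1.\qquad∎$$

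A *one-round rule* is a collection of deterministic feasible maps $(d_i,l_i)\mapsto\boldsymbol x_i$.

**Lemma 3.** *Suppose that a finitely supported random profile has $\mathbb EW^*>0$, and that $\mathbb EW^*\ge\rho_0\,\mathbb EW$ for every one-round rule. Then the price of privacy is at least $\rho_0$.*

*Proof.* Draw the profiles independently over time. Conditional on the seed and the past, a private policy acts as a one-round rule on a fresh profile. For $\rho<\rho_0$, it follows that
$$\mathbb E\sum_t(W_t^*-\rho W_t)\ge(1-\rho/\rho_0)\,T\,\mathbb EW^*.$$
For each $T$, some deterministic sequence attains at least this average. Hence the policy is not $\rho$-competitive. ∎

**Lemma 4.** *Place $n$ equally spaced points on the circle of radius $1/4$ about the origin. Let $I$ be a nonempty proper run of consecutive points. There is a nonempty open set of positions, all of norm greater than $3/4$, whose unit disks contain exactly the points of $I$.*

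*Proof.* Take the ray from the origin that bisects $I$, and put $\beta=\pi|I|/n\in(0,\pi)$. The points of $I$ make an angle less than $\beta$ with the ray, and the others make a larger angle.

The position at distance $b$ on the ray has squared distance $b^2+1/16-(b/2)\cos\varphi$ from the circle point at angle $\varphi$. This is strictly increasing for $\varphi\in[0,\pi]$. At $\varphi=\beta$, it is less than one for $b=3/4$ and greater than one for $b=5/4$. Choose an intermediate $b$ at which it equals one. All required inequalities are then strict, so they persist nearby. ∎

The shallow cutting lemma ([14]; see [17, Lemma 1.1]) states the following. Given $n$ planes in $\mathbb R^3$ and $1\le k\le n$, there are $O(n/k)$ downward-unbounded cells, each meeting $O(k)$ planes, that cover every point with at most $k$ planes strictly below it.

**Lemma 5.** *There is an absolute constant $A\ge1$ such that the following holds in the setting of Theorem 4. For every $Q\subseteq\mathcal N$ and $k\ge1$, there is a family $\mathcal F$ of subsets of $Q$ such that:*

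- *each member has size at most $Ak$, and the sizes sum to at most $A|Q|$;*
- *every nonempty set $\tilde{\mathcal N}_i\cap Q$ of size at most $k$ lies in some member.*

*Proof.* If $k\ge|Q|$, take $\mathcal F=\{Q\}$. Otherwise, enlarge the ranges slightly and perturb the positions into general position, without changing any neighborhood.

Map $j\in Q$ to the plane $z=\|p_j\|^2-2\langle p_j,\cdot\rangle$. Map node $i$ to the point $(p_i,r_i^2-\|p_i\|^2)$. The planes below this point are those of $\tilde{\mathcal N}_i\cap Q$, and all of them meet any downward cell containing the point. For each cell of the cutting, let $\mathcal F$ contain the set of nodes whose planes meet it. ∎

### B. Proof of Theorem 1

Fix $0<\tau\le H$ and put $\theta=\tau/(12H)\le1/12$. For an arbitrary $C$, define $S$ and $U$ by (2). We prove the covering inequality
$$|U\setminus C|\le6\tau e^\tau|C|. \tag{4}$$

**Part 1: Many nodes of $C$ precede each node of $U\setminus C$.** Let $i\in S$. A neighbor of rank one has share at least $1/12\ge\theta$, so it belongs to $C$. Since $H_i\le H$, the definition of $S$ also gives
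$$\sum_{v\in\tilde{\mathcal N}_i\setminus C}\frac1{k_i(v)-1}\le\tau. \tag{5}$$

For $v\in U\setminus C$, let
$$K_v=\max\{k_i(v):i\in S,\ v\in\tilde{\mathcal N}_i\}.$$
Let $i(v)$ attain this maximum, and put $B_v=\{c\in C:c\prec_{i(v)}v\}$. This set contains the first node of the sector, so it is nonempty.

Exactly $K_v-|B_v|$ of the first $K_v$ nodes in that sector lie outside $C$. Their contribution to (5) is smallest when they occupy the last of these ranks. Therefore
$$\tau\ge\sum_{k=|B_v|+1}^{K_v}\frac1{k-1}\ge\ln\frac{K_v}{|B_v|}.$$
Thus $1\le e^\tau|B_v|/K_v$. Summing over $v$ gives
$$|U\setminus C|\le e^\tau\sum_{c\in C}\ \sum_{v\in U\setminus C:\ c\in B_v}\frac1{K_v}. \tag{6}$$

**Part 2: Each node of $C$ carries little weight.** Fix $c\in C$. By Lemma 2, every $v$ with $c\in B_v$ belongs to $\tilde{\mathcal N}_g$ for some $g\in\Gamma(c)$. Since $g\in S$, the maximality of $K_v$ gives $K_v\ge k_g(v)$. Applying (5) to each $g$, we obtain
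$$\sum_{v\in U\setminus C:\ c\in B_v}\frac1{K_v}\le\sum_{g\in\Gamma(c)}\ \sum_{v\in\tilde{\mathcal N}_g\setminus C}\frac1{k_g(v)}\le6\tau.$$
Together with (6), this proves (4).

**Part 3: Choice of $\tau$.** Put $X=\kappa H$ and $\tau=\frac12\ln(1+X)$. Since $\kappa\le\Delta$ and $H\le\Delta$, we have $1+X\le1+\Delta^2\le e^{2H}$. Hence $\tau\le H$.

The inequality $\tau\le2\sinh(\tau/2)$ gives
$$\tau^2e^\tau\le(e^\tau-1)^2\le e^{2\tau}-1=X.$$
Also, $\tau\le X/2$. It follows that
$$1+6\tau e^\tau\le\frac{12X}{\tau}=\frac\kappa\theta=24\Phi.$$
Lemma 1 with $\Lambda=6\tau e^\tau$ completes the proof. ∎

### C. Proofs of Theorem 2 and Corollary 1

**Part 1: A bound of $\kappa/3$.** Place $\Delta$ nodes on a segment of length one. Node 1 generates one unit, and the others generate nothing. A uniformly random node other than node 1 has demand one. All remaining demands are $\kappa$.

Here $W^*=1$. Node 1 always has the same information, so every one-round rule satisfies
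$$\mathbb EW\le\frac1\kappa+\frac1{\Delta-1}\le\frac3\kappa.$$
By Lemma 3, the price is at least $\kappa/3$.

If $\Delta<192^2$ or $\kappa\ge\Delta^{1/4}$, then $\Phi=O(\kappa)$ and the theorem follows. Assume from now on that neither condition holds.

**Part 2: The network.** Put
$$h=\big\lfloor\log_{16}(\sqrt\Delta/12)\big\rfloor\ge1,\qquad K=\lceil\kappa\rceil\le2\kappa,\qquad D=4^hK.$$
Place $8^h$ *producers* at equal spacing on the circle of radius $1/4$. For $s=1,\dots,h$, divide them into $4^s$ equal runs, each division refining the previous one. Call these runs the *blocks of level $s$*. A block of level $h$ contains $2^h$ producers.

For each block of level $s$, use Lemma 4 to place a group of $2^{h-s}KD$ *consumers* whose neighboring producers are exactly those of the block. Write $s_j$ for the level of consumer $j$. Consumers will generate nothing, so links between them have no effect.

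Level $s$ contains $2^{h+s}KD$ consumers. Hence
$$N\le8^h+2^{2h+1}KD\le3K^2\,16^h\le12\kappa^2\,16^h\le\Delta.$$

**Part 3: The random profile.** In each consumer group, a uniformly random subset of relative size $1/K$ has demand one. All other nodes have demand $\kappa$. Thus $\mathbb E[1/l_j]\le2/\kappa$ for each consumer $j$.

Independently of the demands, draw $\sigma=s$ with probability $2^{-s}$ for $s=1,\dots,h$. With the remaining probability, nobody generates.

Given $\sigma=s$, choose a uniformly random block of level $h$ inside each block of level $s$. In each chosen block, activate a uniformly random set of $2^{h-s}$ producers. Active producers generate $D$, and all other nodes generate nothing. For each producer $i$,
$$\Pr(i\text{ is active and }\sigma=s)=2^{-s}\cdot4^{-(h-s)}\cdot2^{-s}=4^{-h}. \tag{7}$$
In particular, an active producer regards all levels as equally likely.

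When $\sigma=s$, each block of level $s$ generates $2^{h-s}D$ units. This is the number of unit-demand consumers in its group. Therefore $W^*\ge2^{h+s}D$, and
$$\mathbb EW^*\ge h\,2^hD. \tag{8}$$

**Part 4: The value of a one-round rule.** Put $m=\lceil\log_2(2h\kappa^2)\rceil$. We bound three contributions to $\mathbb EW$.

*Producers.* They contribute at most $8^h\le2^hD/\kappa$.

*Consumers with $|s_j-\sigma|\ge m$.* Suppose $\sigma=s$. The levels up to $s-m$ contain at most $2^{h+s-m+1}KD$ consumers in total.

The active producers lie in $4^s$ blocks of level $h$, so they reach at most $4^s$ groups at each level. At levels $s+m$ and above, the number of consumers they reach is at most
$$4^s\sum_{r\ge s+m}2^{h-r}KD\le2^{h+s-m+1}KD.$$
Each consumer contributes at most one. Averaging over $\sigma$ bounds this contribution by
$$h\,2^{h-m+2}KD\le4\cdot2^hD/\kappa.$$

*Consumers with $|s_j-\sigma|<m$.* An active producer $i$ always observes $(D,\kappa)$. It therefore sends a fixed vector $\xi_i$ of total mass at most $D$. Satisfaction is at most received energy divided by demand. By (7) and the independence of the demands, the contribution is at most
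$$\sum_{\text{producers }i}\ \sum_{\text{consumers }j}\xi_i(j)\cdot2m\,4^{-h}\cdot\frac2\kappa\le\frac{4m\,2^hD}{\kappa}.$$

Altogether, $\mathbb EW\le(4m+5)2^hD/\kappa$. By (8) and Lemma 3, the price is at least
$$\frac{\kappa h}{4m+5}.$$
Since $h=\Theta(H)$ and $m=O(\ln(1+\kappa H))$, this is $\Omega(\Phi)$. This proves Theorem 2. ∎

**Proof of Corollary 1.** Theorems 1 and 2 give the first assertion. Theorem 1 also gives the upper bound in the second.

Both hard distributions above have finite support and rational probabilities. Choose a sequence with exactly those frequencies. Every adjusted constant plan is a one-round rule, so the same lower bound holds even when the plan is chosen in hindsight. ∎

### D. Proof of Theorem 3

Fix a round. Let $\boldsymbol x$ be the allocation played and $\boldsymbol u$ the FFS allocation. For a node $j$, put $\phi(y)=\min\{1,y/l_j\}$, $y=\sum_ix_i(j)$, and $w=\sum_iu_i(j)$.

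The function $\phi$ is concave and nondecreasing, so
$$\begin{aligned}\sum_i\big[\phi(y-x_i(j)+u_i(j))-\phi(y-x_i(j))\big]&\ge\sum_i\big[\phi(y+u_i(j))-\phi(y)\big]\\&\ge\phi(y+w)-\phi(y)\ \ge\ \phi(w)-\phi(y).\end{aligned}$$
Concavity and $\phi(0)=0$ also give
$$\sum_i\big[\phi(y)-\phi(y-x_i(j))\big]\le\phi(y).$$
Subtracting and summing over $j$, we obtain
$$\sum_i\big[W(\boldsymbol u_i,\boldsymbol x_{-i})-W(\boldsymbol x)\big]\ge W(\boldsymbol u)-2W(\boldsymbol x).$$

Node $i$ affects only the members of $\tilde{\mathcal N}_i$. The $i$-th term on the left therefore equals
$$|\tilde{\mathcal N}_i|\,\big[f_i(\boldsymbol x)-f_i(\boldsymbol u_i,\boldsymbol x_{-i})\big].$$
The FFS shares do not change with time. Summing over rounds and taking expectations thus gives
$$\sum_tW_t(\boldsymbol u_t)\le2\,\mathbb E\sum_tW_t(\boldsymbol x_t)+\sum_i|\tilde{\mathcal N}_i|R_T^i.$$
Theorem 1 completes the proof. ∎

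### E. Proof of Theorem 4

Put $q=\lceil\log_2N\rceil$, $M=2A(q+1)$, and $k_s=2^{q-s}$ for $s=0,\dots,q$.

**Part 1: One layer.** Start with a nonempty set $Q_0\subseteq\mathcal N$. For $s=0,\dots,q$, apply Lemma 5 to $(Q_s,k_s)$ to obtain $\mathcal F_s$. Let $Q_{s+1}$ consist of the nodes of $Q_s$ that lie in at most $M$ members of $\mathcal F_0,\dots,\mathcal F_s$, counted with multiplicity.

The sizes of all these members sum to at most $A(q+1)|Q_0|$. Hence at most half of $Q_0$ is removed. Call $L=Q_{q+1}$ the *layer*.

For each node $i$ with $\tilde{\mathcal N}_i\cap L\ne\emptyset$, let $s=s(i)$ be the largest index in $\{0,\dots,q\}$ with $|\tilde{\mathcal N}_i\cap Q_s|\le k_s$. The index $0$ always qualifies. Choose $F_i\in\mathcal F_s$ containing $\tilde{\mathcal N}_i\cap Q_s$, and put $Z_i=\tilde{\mathcal N}_i\cap Q_{s+1}$. Then
$$\tilde{\mathcal N}_i\cap L\subseteq Z_i\subseteq F_i,\qquad|Z_i|>k_s/2.$$
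The size bound follows from the maximality of $s$ when $s<q$, and from $Z_i\ne\emptyset$ when $s=q$.

**Part 2: The shares.** Begin with $Q_0=\mathcal N$, remove the resulting layer, and repeat on the remaining nodes. This partitions $\mathcal N$ into at most $q+1$ layers. For each layer that it reaches, node $i$ spreads a share $1/(q+1)$ uniformly over the corresponding $Z_i$. It keeps the remainder.

**Part 3: The covering bound.** Take $\theta=1/(2(q+1))$. Fix $C$, define $S$ and $U$ by (2), and consider one layer $L$.

If $i\in S$ reaches $L$, then more than half of $Z_i$ lies in $C$. With $s=s(i)$, this gives
$$|F_i|\le Ak_s\le4A\,|F_i\cap Q_{s+1}\cap C|.$$
Sum this inequality over the distinct pairs $(s(i),F_i)$ arising from such nodes $i$. The sets $F_i$ cover $U\cap L$.

Each $c\in C$ is counted at most $M$ times on the right. To see this, apply the definition of $Q_{s+1}$ at the largest $s$ for which $c$ is counted. Hence $|U\cap L|\le4AM|C|$.

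Summing over layers gives $|U|\le8A^2(q+1)^2|C|$. The theorem follows from Lemma 1. ∎

### F. Proof of Proposition 1

Place $n^2$ producers at equal spacing on the circle of radius $1/4$. By Lemma 4, give each one $n$ consumers that no other producer reaches. Each producer generates $n$ units, consumers generate nothing, and all demands are one. Then $W^*\ge n^3$.

A producer is within distance $1/2$ of all $n^2$ producers, itself included. It is farther than $1/2$ from every consumer. A near-first policy therefore gives each consumer a share of at most $1/n^2$, which is at most $1/n$ units. Hence $W\le n^2+n^3/n=2n^2$. ∎

### G. Proof of Proposition 2

The network in Part 1 of Appendix C lies on a line. It gives the lower bound $\kappa/3$ for both statements.

**Part 1: The line.** Use equal shares and $\theta=1/2$ in (2). Every $i\in S$ satisfies $|\tilde{\mathcal N}_i\setminus C|<|\tilde{\mathcal N}_i\cap C|$.

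Neighborhoods are intervals in the order of the nodes. A minimal subfamily of $\{\tilde{\mathcal N}_i:i\in S\}$ with union $U$ therefore covers each node at most twice. Summing over this subfamily gives $|U\setminus C|\le2|C|$. Lemma 1 yields the ratio $\max\{3,2\kappa\}$.

**Part 2: Upper bound for arbitrary graphs.** The stated policy has $a_i(i)\ge1/2$ and $a_i(j)\ge1/(2\Delta)$ for $j\in\tilde{\mathcal N}_i$. Let $\bar f_j$ denote satisfaction under this policy.

Take an optimal allocation $\boldsymbol x^*$ in which no node receives more than its demand. Put $z_{ij}=x_i^*(j)/l_j$ and $o_i=\sum_jz_{ij}$. Then
$$W^*=\sum_io_i,\qquad\sum_iz_{ij}\le1,\qquad o_i\le\sum_jz_{ij}l_j\le d_i.$$

If $o_i\le\sqrt\Delta$, then
$$\bar f_i\ge\min\Big\{1,\frac{o_i}{2\kappa}\Big\}\ge\frac{o_i}{2\kappa+\sqrt\Delta}.$$
These values $o_i$ sum to at most $(2\kappa+\sqrt\Delta)W$.

Suppose instead that $o_i>\sqrt\Delta$. By Markov's inequality, the neighbors with $l_j\le2d_i/o_i$ carry at least half of the mass $\sum_jz_{ij}$. Each of them has
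$$\bar f_j\ge\min\Big\{1,\frac{d_i}{2\Delta l_j}\Big\}\ge\frac1{4\sqrt\Delta}.$$
Thus $o_i\le8\sqrt\Delta\sum_jz_{ij}\bar f_j$. These values $o_i$ sum to at most $8\sqrt\Delta\,W$. Adding the two cases proves the upper bound.

**Part 3: Lower bound for arbitrary graphs.** Put $k=\lfloor\sqrt{\Delta-1}\rfloor$. The producers are the points of $\{1,\dots,k^2\}^k$. For each axis-parallel line, add $k$ consumers adjacent to its $k^2$ points. There are no other edges, so every node has degree $k^2\le\Delta-1$. All demands are one.

Choose an axis uniformly, and then choose uniformly a grid hyperplane orthogonal to it. The $n=k^{2(k-1)}$ producers in this hyperplane generate $k$ units each, and all other nodes generate nothing. Each active producer lies on its own line in the chosen direction, so $W^*\ge kn$.

Under a one-round rule, only three groups can receive energy.

- The active producers contribute at most $n$.
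- The lines inside the hyperplane carry $(k-1)(n/k^2)k\le n$ consumers.
- The lines in the chosen direction receive at most $n$ units in expectation, because that direction is uniform conditional on a producer being active.

Hence $\mathbb EW\le3n$. Lemma 3 gives a price of at least $k/3=\Omega(\sqrt\Delta)$. ∎
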